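# Repeating the Tradeoff between Inside and Outside Status: A Factor-of-Two Limit under Pure Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hamada (2020), agents choose a group and then an action, and they weight outside and inside status differently. We ask whether this difference can be exploited again and again. We repeat his game with types in $[0,1]$, judging each choice against the people who faced it. If careers are assigned, the largest possible status gap grows linearly in the number of rounds. Suppose instead that careers are chosen, bring no material rewards, and have costs proportional to a decreasing function of type. Then the gap is always less than twice the larger status weight. The factor two is sharp for every positive type density and every pair of unequal weights. We also give two conditions that every equilibrium status schedule satisfies. They are sufficient if the density and the number of rounds are free and the schedule may be changed near its cutoffs. A quantile bound, with a slightly larger constant, is also independent of the number of rounds.

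## 1 Introduction

People choose a group many times in life. They choose a school, a college, a firm and a team, and each time they decide how hard to work. Each time they can be a small fish in a big pond or a big fish in a small pond. Take a student who cares more about her peers' respect than about her school's name. If she joins a weak school and excels there, her reputation first falls and then recovers. She has gained status, because the fall occurred before an audience she cares little about and the recovery before one she cares much about. She can do the same at college, and again at work. Can a long career pile up any amount of status in this way?

In this paper we answer this question by repeating the two-stage signaling game of Hamada (2020). Types lie in $[0,1]$, and inside and outside status have unequal weights $\mu_I$ and $\mu_O$. If a planner assigns careers, the answer is yes. With $n$ rounds, the gap between the highest and lowest status can approach $\mu_I+(2n-1)|\mu_I-\mu_O|$ (Proposition 1).

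The answer is no if agents choose their careers and signaling is *pure*, meaning that there are no material rewards and all costs are proportional to one decreasing function of type. We obtain three results for this case.

- Every equilibrium status schedule satisfies two families of inequalities that involve neither the type density nor the number of rounds. Any schedule satisfying them arises for some density and some number of rounds, up to a constant and to changes near its cutoffs (Proposition 2).
- The status gap is less than $2\max\{\mu_I,\mu_O\}$. With enough rounds this bound is approached, however close the two weights are. When the mean type is $1/2$, we find the exact supremum for each $n$ (Proposition 3).
- The status gap between the top and bottom $q$-quantiles is at most $(1+\sqrt2)\max\{\mu_I,\mu_O\}$ times the difference between the mean types of the two tails (Proposition 4).

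In psychology, the attraction of a small pond is documented by Marsh (1987). In economics, Frank (1985) and Damiano, Li and Suen (2010) study the choice between rank and peer quality. Bénabou and Tirole (2006) model status as an inference about type, and Rayo (2013) studies the design of status categories. Hamada (2020) adds a second audience and subtracts the group mean from inside status. He analyzes one round with two groups. Our question comes from that subtraction, which turns lifetime status into a *martingale transform* of the spectators' beliefs.

Sharp bounds for martingale transforms are due to Burkholder (1984), Choi (1992) and Bañuelos and Osękowski (2012). Recent work includes Astashkin et al. (2022) on alternating weights and Stolyarov, Vasyunin and Zatitskii (2023) on bounded martingales. In that theory a bounded martingale can have an arbitrarily large transform, and Proposition 1 is an instance of this known fact. Equilibrium adds the restriction that the transform is a nondecreasing function of the type. To our knowledge, the bounds under this restriction are new. Our proofs borrow Burkholder's weak-type function, the bi-martingales of Aumann and Hart (1986), and the idea of separating sets by quadrants (Tartar 1993; see also Faraco and Székelyhidi 2008).

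Section 2 presents the model, the equilibrium analysis and the comparative statics. Section 3 gives applications, and Section 4 concludes. Proofs are in the appendices.

## 2 The Model

There is a unit mass of agents. Each privately knows her type $\theta\in[0,1]$. Types have a density $f$, positive almost everywhere, with mean $\overline\theta$.

A *hierarchy* with $n$ rounds is a finite tree in which every path has $N=2n$ stages and every edge has a nonnegative price. Odd stages are group choices and even stages are action choices. A stage may offer a single option. We call the nodes *histories* and the complete paths *careers*, and write $e(z)$ for the total price of career $z$.

An *assignment* is a joint distribution of types and careers whose type density is $f$. A history is *used* if it has positive mass. Let $M_\ell$ be the expected type of an agent given her first $\ell$ choices, so that $M_0=\overline\theta$. Her lifetime status is

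$$
S=\sum_{\ell=1}^{N}\mu_\ell\,(M_\ell-M_{\ell-1}),\qquad
\mu_\ell=\begin{cases}\mu_O&\ell\text{ odd},\\ \mu_I&\ell\text{ even},\end{cases}
\tag{1}
$$

where $\mu_I,\mu_O>0$. For $n=1$, with group $g$ and action $a$, this is Hamada's status payoff

$$
\mu_O\{\mathbb E[\theta|g]-\overline\theta\}+\mu_I\{\mathbb E[\theta|a,g]-\mathbb E[\theta|g]\}.
$$

Both of his terms compare those who made a choice with those who faced it. Formula (1) applies the same rule in later rounds. The partial sums $S_\ell$ of (1) form a martingale with $S_0=0$. The *status gap* is the difference between the largest and smallest status of used careers.

If $\mu_I=\mu_O$, then (1) telescopes, and the gap is less than $\mu_I$ for every $n$. We therefore assume $\mu_I\ne\mu_O$ throughout, and write

$$
\overline\mu=\max\{\mu_I,\mu_O\},\qquad \underline\mu=\min\{\mu_I,\mu_O\},\qquad \delta=\overline\mu-\underline\mu .
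$$

An agent of type $\theta$ solves

$$
\max_z\; S(z)-\kappa(\theta)\,e(z),
\tag{2}
$$

where $\kappa$ is positive, continuous and strictly decreasing on $(0,1)$. This is the pure signaling assumption. It covers the cost $\kappa=1/\theta$ of Spence (1973) and the cost $\kappa=1-\theta$ of Hamada's worked example. His general model also allows material benefits. Our equilibrium bounds need some restriction on these, since arbitrary benefits could offset $S$ and make any assignment an equilibrium.

The timing in each round is the following.

**Group stage.** Each agent chooses one of the groups open at her history. Outside spectators update their beliefs, and she receives outside status.

**Action stage.** She chooses one of the actions available in that group. Inside spectators update their beliefs, and she receives inside status. Her history is known to the spectators of later rounds.

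### 2.1 Equilibrium Analysis

We use perfect Bayesian equilibrium and allow mixed strategies. Our upper bounds use only that agents do not gain by copying another used career. In the equilibria we construct, all careers are used. Refinements of off-path beliefs therefore play no role.

#### 2.1.1 Assigned careers

We first ignore incentives. Put $G_n=\mu_I+(2n-1)\delta$.

**Proposition 1** (Status gap under assignment). *For every $f$ and $n$, the supremum of the status gap over all $n$-round hierarchies and all assignments is $G_n$.*

*Proof.* See Appendix B. ∎

The planner hides a few talented agents among weak ones at a stage of weight $\underline\mu$, and reveals them at a stage of weight $\overline\mu$. Each such swing gives them almost $\delta$.

#### 2.1.2 Chosen careers

A *schedule* consists of cutoffs $0=\tau_0<\tau_1<\dots<\tau_{m+1}=1$ and status levels $s_0<\dots<s_m$. It gives status $s_i$ to *class* $i$, the types in $(\tau_i,\tau_{i+1})$. The next lemma is the usual consequence of single crossing. It is proved in Appendix A.

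**Lemma 1.** *(i) In every equilibrium, the status of almost every agent is given by a schedule. The careers used by class $i$ have a common price $e_i$, and*

$$
e_k-e_{k-1}=(s_k-s_{k-1})/\kappa(\tau_k),\qquad k=1,\dots,m.
\tag{3}
$$

*(ii) If an assignment uses all careers and its status is given by a schedule, then it is an equilibrium for some prices.*

It remains to find which schedules Bayesian spectators can produce.

**Proposition 2** (Equilibrium schedules).

*(i) For every density and hierarchy, every equilibrium schedule satisfies the following conditions.*

- **(A)** *For each $k=1,\dots,m$ there are $i<k\le j$ with $s_j-s_i<\overline\mu\,(\tau_{j+1}-\tau_i)$.*
- **(B)** *For each $k=1,\dots,m-1$ there are $i<k<j$ with $s_j-s_i>\underline\mu\,(\tau_j-\tau_{i+1})$.*

*(ii) Let a schedule satisfy (A) and (B), and let $\eta>0$. Then there are a density, a hierarchy and an equilibrium whose schedule equals the given one, up to an additive constant, at all types farther than $\eta$ from $\tau_1,\dots,\tau_m$.*

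*Proof.* See Appendix C. ∎

Condition (A) says that across each cutoff there are two types whose status differs by less than $\overline\mu$ times their talent difference. To see why, follow the tree to a last history at which agents from both sides of the cutoff are still together. They share all the status earned so far, and later gains average to zero. The difference in average status between those who then part is created in a single stage. Condition (B) is the corresponding lower bound across each middle class.

Consider three or more classes of equal width $w$, with equal status steps $d$. The two conditions reduce to

$$
\underline\mu/2<d/w<2\overline\mu .
\tag{4}
$$

With a single weight $\mu$, the slope $d/w$ would have to lie within $\mu/m$ of $\mu$. For a fine schedule, any difference between the two weights thus greatly widens the possible slopes.

### 2.2 Comparative Statics

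We first vary the number of rounds. Let $G_n^*(f)$ be the supremum of the status gap over all $n$-round hierarchies and their equilibria.

**Proposition 3** (Status gap in equilibrium).

1. *In every equilibrium the status gap is less than $2\overline\mu$.*
2. *If $\overline\theta=1/2$, then $G_n^*(f)=\min\{G_n,\,2\overline\mu\}$ for every $n$.*
3. *For every $f$, we have $G_n^*(f)=2\overline\mu$ whenever $n\ge 1+\overline\mu/\delta$.*

*Proof.* See Appendix D. ∎

The following table shows the case $\overline\theta=1/2$, $\mu_I=1$ and $\mu_O=2/3$.

| Rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Assigned careers | $4/3$ | $2$ | $8/3$ | $10/3$ |
| Chosen careers | $4/3$ | $2$ | $2$ | $2$ |

Here free choice does not restrict the gap until it reaches $2\overline\mu$, and then stops its growth completely. The reason is that a big fish needs small fish. To repeat her swing, she needs weak companions who have shared her whole career, and hence all her earlier gains. Eventually these companions would outrank abler agents elsewhere, and the abler agents would copy them.

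Large gaps concern small minorities. The increments in (1) are orthogonal, so $\operatorname{Var}S\le\overline\mu^2\operatorname{Var}\theta$. We therefore next vary the size of the minority. For $0<q\le 1/2$ let

$$
\Gamma(q)=\max\{\beta-\alpha:\ \Pr(S\ge\beta)\ge q,\ \Pr(S\le\alpha)\ge q\}.
$$

Let $\Delta(q)$ be the mean type of the ablest fraction $q$ minus that of the least able fraction $q$.

**Proposition 4** (Status gap between quantiles).

*(i) Take any hierarchy and any assignment. Let $\tilde\theta$ be a random variable with values in an interval of length $L$, such that an agent with higher status never has lower $\tilde\theta$. Put $\rho=\mathbb E|\theta-\tilde\theta|/q$. Then*

$$
\Gamma(q)\le 2\overline\mu\left(L+\max\{\rho,\sqrt{L\rho}\,\}\right).
\tag{5}
$$

*(ii) In every equilibrium, $\Gamma(q)\le(1+\sqrt2)\,\overline\mu\,\Delta(q)$.*

*(iii) If an assignment makes status nondecreasing in type outside a set of agents of mass $\pi\le q$, then $\Gamma(q)\le2\overline\mu\,(1+\sqrt{\pi/q})$.*

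*Proof.* See Appendix D. ∎

Part (ii) measures talent by tail means, so it remains informative when the ends of $[0,1]$ are far from most agents. By Proposition 1, no constant independent of $n$ and $q$ works for arbitrary assignments. Part (iii) shows that the factor two approximately survives mistakes that are rare relative to the tails being compared.

The proofs of Propositions 2(i), 3(1) and 4 also allow each weight $\mu_\ell$ to depend on the preceding history, within $[\underline\mu,\overline\mu]$. In particular, groups may differ in how much inside status matters.

## 3 Applications

### 3.1 Educational Ladders and Signaling Effort

One may fear that more layers of selection make the race for status ever more costly. As a benchmark, take one audience with weight $\overline\mu$ and a continuous signal. In the separating equilibrium (Riley 1979), effort satisfies $\kappa(\theta)e'(\theta)=\overline\mu$. The ablest type then exerts

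$$
e^{R}=\overline\mu\int_0^1\frac{d\theta}{\kappa(\theta)}
$$

more effort than the least able.

**Proposition 5** (Effort gap). *Suppose $1/\kappa$ is concave. In every equilibrium of every hierarchy, the prices of any two used careers differ by less than $2e^R$. If $1/\kappa$ is affine, then for every $f$ this bound is approached when $n\ge1+\overline\mu/\delta$.*

*Proof.* See Appendix D. ∎

With Spence's cost, for example, no ladder of schools can double the effort gap of ordinary signaling, although some come arbitrarily close.

### 3.2 Residence Choice and Revealed Status Concerns

Households choose a city, a district and a street, and spend conspicuously at each level. Suppose a researcher knows $\kappa$ and observes the income cutoffs and the total spending of each class. By (3), she knows the schedule up to a constant.

Conditions (A) and (B) then bound $\overline\mu$ from below and $\underline\mu$ from above. She needs to know neither the income distribution nor how the reference groups are nested. For example, suppose she finds many equal steps with slope $d/w=3$. A one-audience model would give a status weight near $3$. By (4), the two conditions give only $\overline\mu>3/2$ and $\underline\mu<6$. By Proposition 2(ii), any such unequal weights reproduce the status schedule away from its cutoffs, for some distribution and hierarchy.

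## 4 Conclusion

We have asked whether the tradeoff between inside and outside status can be compounded. Under assignment it can, without limit. Under free choice and pure signaling, the status gap stays below twice the larger weight times the range of talent, and no smaller factor works.

Two questions remain open. The best constant in Proposition 4(ii) lies between $2$ and $1+\sqrt2$, the lower bound coming from Proposition 3, and we have not determined it. Also, Proposition 2(ii) chooses the density together with the hierarchy. We have not characterized the schedules that are possible for a given density.

## Appendix A: Preliminary

*Proof of Lemma 1.* (i) Let types $\theta<\theta'$ optimally choose used careers $z$ and $z'$. If $S(z)>S(z')$, then

$$
0<S(z)-S(z')\le\kappa(\theta')\,[e(z)-e(z')]<\kappa(\theta)\,[e(z)-e(z')]\le S(z)-S(z'),
$$

which is impossible. So status is nondecreasing in type. It takes finitely many values, so it is given by a schedule. Used careers with equal status must have equal prices. By continuity, type $\tau_k$ is indifferent between the careers of classes $k-1$ and $k$, which gives (3).

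(ii) Put $e_0=0$, define $e_k$ by (3), and charge $e_k$ on the last edge of each career with status $s_k$. Other edges are free. By moving from level $k-1$ to level $k$, type $\theta$ gains $(s_k-s_{k-1})(1-\kappa(\theta)/\kappa(\tau_k))$. This has the sign of $\theta-\tau_k$, so the assigned careers are optimal. ∎

We need three more lemmas.

**Lemma 2.** *Let $E$ be a nonempty proper subset of the used careers. There are used histories $h$ and $h'$ such that every used career through $h$ is in $E$, none through $h'$ is in $E$, and for some $\mu\in[\underline\mu,\overline\mu]$,*

$$
\mathbb E[S|h]-\mathbb E[S|h']=\mu\,\big(\mathbb E[\theta|h]-\mathbb E[\theta|h']\big).
\tag{6}
$$

*Proof.* Take a longest history through which used careers both in and outside $E$ pass. Each of its used children carries only one kind, and both kinds occur. Let $h$ and $h'$ be children of the two kinds, at stage $\ell$. They share $S_{\ell-1}$, $M_{\ell-1}$ and $\mu_\ell$, and later increments of $S$ have conditional mean zero. This gives (6) with $\mu=\mu_\ell$. ∎

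**Lemma 3.** *Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing, concave and positive on $(0,1]$. Every schedule satisfying (A) obeys*

$$
\sum_{k=1}^m\omega(\tau_k)(s_k-s_{k-1})<2\overline\mu\int_0^1\omega(\theta)\,d\theta .
$$

*Proof.* We may assume $m\ge1$. The sets $\{i+1,\dots,j\}$ of the pairs in (A) cover $\{1,\dots,m\}$. Take a minimal subcover $(i_r,j_r)$, $r=1,\dots,R$, ordered by $i_r$. Then $i_1=0$, $j_R=m$ and $i_r<i_{r+1}\le j_r$. Also $j_r<i_{r+2}$, since otherwise set $r+1$ would be redundant.

Put $a_r=\tau_{i_r}$ for $r\le R$, and put $a_{R+1}=a_{R+2}=1$ and $i_{R+1}=m$. The cutoffs $\tau_k$ with $i_r<k\le i_{r+1}$ are at most $a_{r+1}$. Their status steps add up to at most

$$
s_{j_r}-s_{i_r}<\overline\mu\,(\tau_{j_r+1}-a_r)\le\overline\mu\,(a_{r+2}-a_r).
$$

Hence the sum in the lemma is less than

$$
\overline\mu\sum_{r=1}^R\omega(a_{r+1})(a_{r+2}-a_r)
\le\overline\mu\sum_{r=1}^R\big[\omega(a_r)+\omega(a_{r+1})\big](a_{r+1}-a_r).
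$$

The last sum is twice a trapezoid sum for $\omega$. By concavity it is at most $2\int_0^1\omega$. ∎

For $c>0$, Burkholder's weak-type function (see Burkholder 1991) is, in our coordinates,

$$
U(u,w)=\begin{cases}uw&\text{if }\max\{|u|,|w|\}\le c,\\ c^2-c|u-w|&\text{otherwise.}\end{cases}
$$

We use a one-sided version. Let $\Phi=U$ where $u>0$ and $w>0$, and let $\Phi=\min\{U,0\}$ elsewhere.

**Lemma 4.** *The function $\Phi$ is $c$-Lipschitz in $w$. It is concave along every line with direction $(\mu,\mu-1)$, where $0\le\mu\le1$.*

*Proof.* Let $V=c^2-c|u-w|$, which is concave. We have

$$
V-uw=\min\{(c-u)(c+w),\ (c+u)(c-w)\}.
$$

This is nonnegative on the square $[-c,c]^2$ and zero on its boundary. So $U$ is continuous, $U\le V$ everywhere, and $U=V$ off the open square. Both formulas for $U$ are $c$-Lipschitz in $w$ on their regions, so $U$ is too.

Restrict $U$ to a line with the given direction. Inside the open square it is a polynomial with quadratic coefficient $\mu(\mu-1)\le0$. At any other point it touches its concave majorant $V$. Thus at every point it is locally touched from above by an affine function. A continuous function with this property is concave.

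Finally, $U\le0$ wherever $uw\le0$, and such a line cannot meet both $\{u,w>0\}$ and $\{u,w<0\}$. So on the whole line either $\Phi=U$ or $\Phi=\min\{U,0\}$. Concavity follows, and the case $\mu=0$ gives the Lipschitz property. ∎

## Appendix B: Proof of Proposition 1

Summation by parts gives

$$
S=-\mu_O\overline\theta+\sum_{\ell=1}^{N-1}(\mu_\ell-\mu_{\ell+1})M_\ell+\mu_IM_N .
$$

Since every $M_\ell$ lies in $[0,1]$, the gap is at most $G_n$.

For the converse, call a stage of weight $\underline\mu$ followed by a stage of weight $\overline\mu$ a *swing*. There are $\nu=n$ swings if $\mu_I>\mu_O$, and $\nu=n-1$ otherwise. In both cases $G_n=\mu_O+2\nu\delta$. Fix $p,p'\in(0,1)$ and a small $\varepsilon>0$. Stage 1 offers three groups.

- The *upper group* contains careers $u_j^0$ and $u_j^1$ for $1\le j\le\nu$, with masses $(1-p)\varepsilon^{j+1}$ and $p\varepsilon^{j+1}$. If $\mu_O>\mu_I$, it also contains $u_0^1$, with mass $\varepsilon$. At the first stage of swing $j$, career $u_{j-1}^1$, if it exists, parts from the careers with index at least $j$. At the second stage, $u_j^0$ parts from the rest of these.
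- The *lower group* is built in the same way from careers $l_j^0$ and $l_j^1$, with the superscripts interchanged and $p'$ in place of $p$.
- The *middle group* contains all other agents in a single career.

There are no other choices. Give the careers with superscript $0$ consecutive type intervals at the bottom of $[0,1]$, in any order. Give those with superscript $1$ consecutive intervals at the top, in any order.

As $\varepsilon\to0$, these intervals shrink to $0$ and $1$. In the limit, the belief along $u_j^1$ moves to $p$ and then to $1$ in each of the first $j$ swings, and then stays at $1$. If $\mu_O>\mu_I$, it first moves to $1$ at stage 1. The belief along $u_j^0$ differs only in that swing $j$ ends at $0$, where it stays. The lower group is symmetric. So the middle group's status tends to $0$, and the other limits are

$$
\begin{aligned}
S(u_j^1)&=\mu_O(1-\overline\theta)+j\delta(1-p),& S(u_j^0)&=S(u_j^1)-\overline\mu,\\
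S(l_j^0)&=-\mu_O\overline\theta-j\delta(1-p'),& S(l_j^1)&=S(l_j^0)+\overline\mu .
\end{aligned}
\tag{7}
$$

As $p,p'\to0$, the difference $S(u_\nu^1)-S(l_\nu^0)$ tends to $G_n$. ∎

## Appendix C: Proof of Proposition 2

**Necessity of (A).** Apply Lemma 2 to $E=\{S\ge s_k\}$. Both sides of (6) are positive, so $\mathbb E[S-\overline\mu\theta\,|h]\le\mathbb E[S-\overline\mu\theta\,|h']$. Therefore

$$
\min_{j\ge k}\,(s_j-\overline\mu\tau_{j+1})<\mathbb E[S-\overline\mu\theta\,|h]\le\mathbb E[S-\overline\mu\theta\,|h']<\max_{i<k}\,(s_i-\overline\mu\tau_i).
$$

This is (A).

**Necessity of (B).** Suppose (B) fails at $k$. Then some number $b$ satisfies

$$
s_j-\underline\mu\tau_j\le b\le s_i-\underline\mu\tau_{i+1}\qquad\text{for all }i<k<j .
$$

Put $\tau=(s_k-b)/\underline\mu$. Taking $i=k-1$ and $j=k+1$ shows that $\tau_k<\tau<\tau_{k+1}$.

Let $E=\{M_N>\tau\}$. A career used by class $i$ has $M_N\in(\tau_i,\tau_{i+1})$. Hence $E$ is nonempty and proper, and $S-\underline\mu M_N$ is less than $b$ on $E$ and at least $b$ off $E$. For the histories of Lemma 2, the difference in mean type is positive, and the difference in mean status is less than $\underline\mu$ times it. This contradicts (6).

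**Sufficiency.** The case $m=0$ is trivial, so let $m\ge1$. We may make $\eta$ smaller. Replace each jump of the schedule by a linear piece over $[\tau_k-\eta,\tau_k+\eta]$. This gives a continuous function $\sigma$ with alternating *flat* and *steep* pieces. For small $\eta$ the steep slopes exceed $\overline\mu$.

Describe a pair of belief and status by the coordinates $x=S-\underline\mu M$ and $y=S-\overline\mu M$. The graph of $\sigma$ becomes the curve

$$
\gamma(t)=(x(t),y(t))=(\sigma(t)-\underline\mu t,\ \sigma(t)-\overline\mu t),\qquad 0<t<1 .
$$

It is injective, because $x(t)-y(t)=\delta t$. Both coordinates strictly decrease on flat pieces and strictly increase on steep pieces. For small $\eta$, the strict inequalities (A) and (B) give the following.

- **(A′)** Each steep piece has a point $t$ to its left and a point $t'$ to its right with $y(t)>y(t')$.
- **(B′)** Each flat piece other than the first and last has a point $t$ to its left and a point $t'$ to its right with $x(t)<x(t')$.

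A *splitting* from a point $P$ is a planar martingale on a finite tree that starts at $P$, moves at each node parallel to one axis, and ends on the curve. Let $H$ be the set of points from which a splitting exists. It is bounded and contains the curve. It also contains every horizontal or vertical segment whose endpoints are in $H$. We construct one splitting that reaches every flat piece.

*Step 1: a rectangle.* The function $y$ has a strict local minimum at $\tau_1-\eta$. Horizontal chords between the two adjacent pieces fill a triangle in $H$. Let $\Omega$ be the connected component of the interior of $H$ that contains the interior of this triangle. Its projections on the axes are open intervals $I=(x_-,x_+)$ and $J=(y_-,y_+)$. Put $R=\overline I\times\overline J$.

*Step 2: if $x(t)\in I$ or $y(t)\in J$, then $\gamma(t)\in R$.* Suppose $y(t)\in J$ and $\gamma(t)\notin R$. Take an open square $Q\subset\Omega$, with sides parallel to the axes, whose center has ordinate $y(t)$. Take a short linear arc of the curve that starts at $\gamma(t)$, avoids $R$, and has ordinates within those of $Q$.

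The horizontal segments from this arc to the vertical midline of $Q$ fill a trapezoid in $H$. Its interior is connected and meets $Q$, so it lies in $\Omega$. Then $\gamma(t)\in\overline\Omega\subset R$, a contradiction. The case $x(t)\in I$ is symmetric.

*Step 3: every flat piece contains a point $t$ with $y(t)\in J$.* By Step 2, the curve lies in the union of $R$ and the four closed quadrants that point outward from its corners. These quadrants are disjoint, and each meets $R$ only at its corner.

Let $T=\{t:\gamma(t)\in R\}$. By Step 1 it contains a neighborhood of $\tau_1-\eta$. On a component of $(0,1)\setminus T$, the curve stays in one quadrant. At any endpoint of that component inside $(0,1)$, the curve is at the quadrant's corner. By injectivity there is at most one such endpoint. So $T$ is an interval, with endpoints $t_-<\tau_1-\eta<t_+$.

If $t_->0$, then $t_-$ is in the first flat piece. So $\gamma(t_-)$ is the northeast corner, and the earlier part of the curve lies in the northeast quadrant.

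Suppose $t_+<1$. There are two cases.

- The curve continues from $t_+$ along a steep piece. Then $\gamma(t_+)$ is the northeast corner, so $t_-=0$ by injectivity. Thus $y\le y_+$ before $t_+$ and $y\ge y_+$ after it. This contradicts (A′).
- The curve continues along a flat piece. Then $\gamma(t_+)$ is the southwest corner, so $x\ge x_-$ before $t_+$ and $x\le x_-$ after it. The piece is not the first, so by (B′) it is the last. Moreover $t_+$ is not its left endpoint, because $x$ is strictly increasing just before that endpoint.

Hence, whether or not $t_+<1$, the set $T$ contains an open subinterval of every flat piece. On it $y$ is strictly monotone with values in $\overline J$, so its values are in $J$.

*Step 4: one splitting reaches all flat pieces.* Fix $P\in\Omega$. For flat piece $i$, choose $t_i$ as in Step 3 and a point $P_i\in\Omega$ with ordinate $y(t_i)$. Since $\Omega$ is open and connected, a path of finitely many horizontal and vertical edges joins $P$ to $P_i$ inside $\Omega$. Add a last horizontal edge from $P_i$ to $\gamma(t_i)$.

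At each vertex before $\gamma(t_i)$, move to the next vertex with a small positive probability. Otherwise make the opposite move that preserves the mean. If the probability is small enough, this move stays in $\Omega\subset H$, and we continue from there by any splitting. The result is a splitting from $P$ that reaches $\gamma(t_i)$ with positive probability. Combine these $m+1$ splittings by choosing one at random in an initial move of length zero.

*Step 5: the equilibrium.* A move with $x$ constant changes $S$ by $\underline\mu$ times the change in $M$. A move with $y$ constant changes it by $\overline\mu$ times that change. Insert single-option stages so that each move occurs at a stage of the right weight and all paths have the same even length. Each career $z$ has a probability $p_z>0$ and ends at some $\gamma(t_z)$.

Choose a schedule whose levels are the values $\sigma(t_z)$, which equals $\sigma$ on the flat pieces and equals $\sigma(t_z)$ near each $t_z$. Let $f_z$ be a density with mean $t_z$ that is positive exactly on the class containing $t_z$. Assign mass $p_z$ to career $z$, with type density $f_z$. Then $f=\sum_zp_zf_z$ is positive almost everywhere.

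The martingale $(x-y)/\delta$ ends at $t_z=\mathbb E[\theta|z]$, so it is the belief process $M_\ell$. The status of $z$ is therefore $\sigma(t_z)$ minus the status coordinate of $P$. Status is thus given by the chosen schedule minus a constant, and Lemma 1(ii) completes the proof. ∎

## Appendix D: Proofs of Propositions 3, 4 and 5

*Proof of Proposition 3.* Part 1 follows from Proposition 2(i) and Lemma 3 with $\omega\equiv1$. With Proposition 1, it gives $G_n^*(f)\le\min\{G_n,2\overline\mu\}$.

For the lower bound, use the construction of Appendix B. Let $a=S(u_\nu^1)$ and $b=-S(l_\nu^0)$ be the limits in (7). We can choose $p$ and $p'$ so that $a,b<\overline\mu$, with $a$ and $b$ arbitrarily close to

$$
\min\{\overline\mu,\ \mu_O(1-\overline\theta)+\nu\delta\}
\quad\text{and}\quad
\min\{\overline\mu,\ \mu_O\overline\theta+\nu\delta\},
\tag{8}
$$

respectively. Since $a,b<\overline\mu$, every career with superscript $1$ has a positive limit in (7), and every career with superscript $0$ has a negative one. Ties between limits confine $(p,p')$ to finitely many lines, which we avoid.

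Order the type intervals of the careers by these limits. The limits do not depend on the order. So for small $\varepsilon$, status is strictly increasing across the intervals, and Lemma 1(ii) makes the assignment an equilibrium.

Hence $G_n^*(f)$ is at least the sum of the two numbers in (8). If $\overline\theta=1/2$, this sum is $\min\{2\overline\mu,G_n\}$. If $n\ge1+\overline\mu/\delta$, then $\nu\delta\ge\overline\mu$ and the sum is $2\overline\mu$. ∎

*Proof of Proposition 4.* (i) Rescale status so that $\overline\mu=1$. Let $s_0<\dots<s_m$ be the values of $S$. By assumption there are numbers $t_0\le\dots\le t_{m+1}=t_0+L$ such that $\tilde\theta\in[t_i,t_{i+1}]$ when $S=s_i$. On that event, $S-\tilde\theta$ lies in

$$
K_i=[s_i-t_{i+1},\ s_i-t_i].
$$

These intervals have total length $L$.

Put $r=\max\{\rho,\sqrt{L\rho}\}$. Let $\alpha$ and $\beta$ attain $\Gamma(q)$, and suppose $\beta-\alpha>2L+2r$. Then the interval

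$$
(\alpha-t_0+r,\ \ \beta-t_{m+1}-r)
$$

is longer than $L$, so it contains a point $\lambda$ outside every $K_i$. Since $\max K_{i+1}>\min K_i$, if $K_i$ lies above $\lambda$ then so does $K_{i+1}$. Thus there is $k\in\{0,\dots,m+1\}$ such that $K_i$ lies below $\lambda$ for $i<k$ and above it for $i\ge k$. Define

$$
u=S-\lambda-t_k,\qquad \tilde w=S-\tilde\theta-\lambda .
$$

Then $u-\tilde w=\tilde\theta-t_k$. Therefore $u\ge\tilde w>0$ when $i\ge k$, and $u\le\tilde w<0$ when $i<k$. In all cases $|u-\tilde w|\le L$.

Add a last stage of weight zero that reveals the type, so that $M_{N+1}=\theta$ and $S_{N+1}=S$. The pair

$$
u_\ell=S_\ell-\lambda-t_k,\qquad w_\ell=S_\ell-M_\ell-\lambda
$$

is a martingale, and its increment at stage $\ell$ is parallel to $(\mu_\ell,\mu_\ell-1)$. Replacing $\theta$, $\tilde\theta$, $S$ and $\lambda$ by their negatives changes the signs of $u_\ell$ and $w_\ell$ and interchanges the two tails. So we may assume that $u_0$ and $w_0$ are not both positive.

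Put

$$
\xi=\beta-t_{m+1}-\lambda>r,\qquad b=t_{m+1}-t_k\ge0,\qquad c=\max\{L,\ \xi+b\},
$$

and take $\Phi$ from Lemma 4 with this $c$. Jensen's inequality at each stage gives $\mathbb E\,\Phi(u,w_{N+1})\le\Phi(u_0,w_0)\le0$. Since $|\tilde w-w_{N+1}|=|\theta-\tilde\theta|$, the Lipschitz property gives

$$
\mathbb E\,\Phi(u,\tilde w)\le c\,q\rho .
\tag{9}
$$

On the other hand, $\Phi(u,\tilde w)\ge0$ always, because $u\tilde w>0$ and $|u-\tilde w|\le c$. On the event $\{S\ge\beta\}$ we have $\tilde w\ge\xi$, $u\ge\xi+b$ and $0\le u-\tilde w\le b$. There $\Phi$ either equals $u\tilde w$ or is at least $c(c-b)$. Both are at least $\xi(\xi+b)$.

This event has probability at least $q$, so (9) gives $\xi(\xi+b)\le c\rho$. If $c=\xi+b$, then $\xi\le\rho$. If $c=L$, then $\xi^2\le L\rho$. Both contradict $\xi>r$.

(ii) Let $\tilde\theta$ be $\theta$ truncated at its $q$-quantile and its $(1-q)$-quantile, and let $L$ be the distance between these quantiles. Part (i) applies by Lemma 1, and $L+\rho=\Delta(q)$. If $\rho\ge L$, the right side of (5) is $2\overline\mu\Delta(q)$. Otherwise the claim follows from

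$$
2\sqrt{L\rho}\le(\sqrt2-1)L+(\sqrt2+1)\rho .
$$

(iii) Put $\tilde\theta=\theta$ outside the exceptional set. For an exceptional agent, let $\tilde\theta$ be the supremum of the types of non-exceptional agents whose status is at most hers, or $0$ if there are none. Part (i) applies with $L=1$ and $\rho\le\pi/q\le1$. ∎

*Proof of Proposition 5.* The function $\omega=1/\kappa$ is positive, increasing and concave, so it extends continuously to $[0,1]$. By (3), the largest price difference is $\sum_k\omega(\tau_k)(s_k-s_{k-1})$. Proposition 2(i) and Lemma 3 show that this is less than $2e^R$.

In the equilibria constructed for Proposition 3, the cutoffs above the middle group tend to $1$ and those below it tend to $0$. The price difference therefore tends to $a\,\omega(1)+b\,\omega(0)$. When $n\ge1+\overline\mu/\delta$, both $a$ and $b$ can be taken arbitrarily close to $\overline\mu$. For affine $\omega$ we have $\overline\mu\,[\omega(0)+\omega(1)]=2e^R$. ∎
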